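\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ME}{\mathbb{E}}
\newcommand{\MP}{\mathbb{P}}
\newcommand{\GK}{\widehat{G}_K}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A Short Proof of the Decompounding Rate\\ on Compact Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random walk on a compact symmetric space of dimension $d$ is observed after a Poisson number of steps. Kennerland showed that a step density of Sobolev regularity $s>0$ can be recovered from $m$ such observations with mean squared error of order $m^{-2s/(2s+d)}$. We give a short proof of this theorem for the same estimator. The statistical part is one pointwise inequality combined with one fourth moment, and the geometric part is Parseval's identity for the indicator of a ball. L\'evy generators, exponential tail bounds and Weyl's law are not needed, and one argument treats steps with and without inverse invariance. In the latter case the original statement requires a complex conjugation and a condition on phases. We show that both are necessary, so that the proof covers every density for which the estimator is consistent.
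\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} an object undergoes an unknown number of random transformations and only its final state is recorded, the task of finding the law of a single transformation is called decompounding. The name goes back to Buchmann and Gr\"ubel \cite{Buchmann}, who worked on the real line. Density estimators built from the logarithm of the empirical characteristic function are analyzed in that setting in \cite{vanEs,Duval}. Said, Lageman, Le Bihan and Manton \cite{Said} carried the Fourier method over to compact Lie groups. Kennerland \cite{Kennerland} then treated compact symmetric spaces, which include spheres and Grassmannians, and obtained a rate in mean squared error. That result is the subject of this paper. Its original proof is the only one known to us.

\subsection{The Theorem in Summary}
Let $f_X$ be the step density of a random walk on $M=G/K$, observed after a Poisson number of steps with known mean $\tau$. If $a$ is a spherical Fourier coefficient of $f_X$, then the corresponding coefficient of the observed law is $e^{\tau(a-1)}$. The estimator $f_X^{(m)}$ of \cite{Kennerland} replaces this number by an average over $m$ observations, solves for $a$ with a truncated logarithm, and keeps the frequencies with Laplace eigenvalue at most $T_m$. By \cite[Theorem 1]{Kennerland}, if $f_X\in H^s(M)$ and $T_m$ is of order $m^{2/(2s+d)}$, then
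$$
\ME\|f_X^{(m)}-f_X\|^2\lesssim m^{-2s/(2s+d)}.
$$
This is Theorem \ref{thm:main} below, proved for every $s>0$ and every value of the truncation parameter.

For inverse invariant steps, which are the main setting of \cite{Kennerland}, we change neither the hypotheses nor the estimator. The theorem is also asserted there for general steps, by way of \cite[Proposition 5]{Kennerland}. In that generality it is false, because two smooth densities can produce the same observations. We prove it under a condition which is necessary and sufficient.

\subsection{Simplifying the Proof}
The original argument has three ingredients, and we replace each by a more elementary one.

The first is the formula $e^{\tau(a-1)}$. In \cite{Kennerland} it is obtained by identifying the generator of the process on $G$ in Hunt's form, passing to $M$, and applying a L\'evy--Khinchin formula. We only condition on the number of steps, as in \cite{Said}, and note that the $K$-fixed vector is an eigenvector of the mean step. This is Proposition \ref{prop:mean}.

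The second is an error bound of order $1/m$ for each coefficient. It is proved in \cite{Kennerland} separately for real and complex coefficients, each time by integrating over three events and using Hoeffding's inequality. We keep the local Lipschitz bound for the logarithm, but absorb the sampling error and the truncation level into a single variable $R$. The error is then at most a constant times $R+\sqrt m\,R^2$ for every outcome and every $m$, so no probability has to be estimated. This is Proposition \ref{prop:coefficient}. The principle that higher moments can pay for a polynomial global bound is the classical delta method for moments, see Cram\'er \cite[Section 27.7]{Cramer}.

The third is Weyl's law, which counts the retained frequencies. Only an upper bound is required, and Lemma \ref{lem:count} derives it from Parseval's identity, since the retained spherical functions all have real part at least $1/2$ on a common ball. The inequality is not new. Judge and Lyons \cite[Theorem 1.1]{Judge} prove a slightly sharper one for all compact homogeneous spaces, and our argument adapts their idea to spherical functions.

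The final balancing of bias and variance is standard and is the same as in \cite{Kennerland}.

\subsection{Outline}
Section \ref{sec:background} states the textbook facts that we use and computes the coefficients of the observed law. Section \ref{sec:coefficients} bounds the error of one coefficient, and Section \ref{sec:density} completes the proof. Section \ref{sec:sharp}, on which the proof does not depend, shows that neither the rate of this estimator nor the condition on phases can be improved. Section \ref{sec:conclusion} concludes.

\subsection{Notation and Conventions}
We write $u\lesssim v$ if $u\le Cv$ for a constant $C$, and $u\sim v$ if also $v\lesssim u$. The indicator of a set $U$ is $\chi_U$, and $\Log$ is the principal logarithm. For a random variable $Y$ we put $\|Y\|_q=(\ME|Y|^q)^{1/q}$, while norms without a subscript are Hilbert space norms. Inner products are linear in the first argument. Representations are denoted by $\rho$, so that $\pi$ is always the number.

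\section{Background}
\label{sec:background}
\subsection{Preliminaries}
Let $M=G/K$ be a symmetric space of dimension $d\ge1$, where $G$ is a compact connected Lie group. An adjoint-invariant inner product on the Lie algebra $\mathfrak g$ induces the metric of $M$ and its Laplace--Beltrami operator $\Delta$. Let $\lambda_M$ be the invariant probability measure on $M$, and let $L^2_K(M)$ be the space of $K$-invariant functions in $L^2(M,\lambda_M)$.

We write $\GK$ for the set of classes of irreducible unitary representations of $G$ with a non-zero $K$-fixed vector. For $\rho\in\GK$, let $d_\rho$ be its dimension, $\rho_*$ its derivative and $v_\rho$ a $K$-fixed unit vector. The spherical function of $\rho$ is
$$
\phi_\rho(xK)=\langle\rho(x)v_\rho,v_\rho\rangle .
$$
Unitarity gives $|\phi_\rho|\le1$ and $\phi_\rho(x^{-1}K)=\overline{\phi_\rho(xK)}$. We use the following standard facts \cite{Helgason1,Helgason2}.

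\begin{enumerate}
\item[(F1)] The $K$-fixed vectors of $\rho$ are the multiples of $v_\rho$, and the functions $d_\rho^{1/2}\phi_\rho$ form an orthonormal basis of $L^2_K(M)$. Thus Parseval's identity reads $\|h\|^2=\sum_\rho d_\rho|\langle h,\phi_\rho\rangle|^2$.
\item[(F2)] We have $\Delta\phi_\rho=-\kappa_\rho\phi_\rho$, where $\kappa_\rho\ge0$ is the Casimir eigenvalue. That is, $\sum_i\rho_*(X_i)^2=-\kappa_\rho\,\mathrm{Id}$ for every orthonormal basis $(X_i)$ of $\mathfrak g$.
\item[(F3)] The closed ball $U_r\subset M$ of radius $r$ about $eK$ is $K$-invariant, and each of its points has the form $\exp(X)K$ with $|X|\le r$. As on any compact Riemannian manifold, $\lambda_M(U_r)\gtrsim\min(r,1)^d$.
\end{enumerate}
The Sobolev norm of a $K$-invariant function is
$$
\|h\|_{H^s(M)}^2=\|h\|^2+\|(-\Delta)^{s/2}h\|^2=\sum_{\rho\in\GK}d_\rho(1+\kappa_\rho^s)|\langle h,\phi_\rho\rangle|^2 .
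$$

\subsection{Compound Processes}
\begin{definition}
Let $x_1,x_2,\ldots$ be i.i.d.\ elements of $G$ with a $K$-bi-invariant law, and let $(N_t)_{t\ge0}$ be an independent Poisson process of intensity $\Lambda>0$. The associated \textbf{compound process} on $M$ is $p_t=x_1x_2\cdots x_{N_t}K$, where the empty product is $e$.
\end{definition}
Fix $t>0$, and put
$$
\tau=t\Lambda,\qquad a_\rho=\ME\,\overline{\phi_\rho(x_1K)},\qquad b_\rho=\ME\,\overline{\phi_\rho(p_t)}.
$$
Both $a_\rho$ and $b_\rho$ have modulus at most $1$.

\begin{proposition}
\label{prop:mean}
For every $\rho\in\GK$ we have $b_\rho=e^{\tau(a_\rho-1)}$.
\end{proposition}
\begin{proof}
Let $P=\ME\rho(x_1)$. Invariance of the law of $x_1$ gives $\rho(k)P=P$ for $k\in K$. Hence $Pv_\rho$ is $K$-fixed, and (F1) gives $Pv_\rho=\langle Pv_\rho,v_\rho\rangle v_\rho=\overline{a_\rho}\,v_\rho$. By independence, $\ME\phi_\rho(x_1\cdots x_nK)=\langle P^nv_\rho,v_\rho\rangle=\overline{a_\rho}^{\,n}$ for $n\ge0$. Conjugating and conditioning on $N_t$ yields $b_\rho=\sum_{n\ge0}e^{-\tau}\tau^na_\rho^n/n!=e^{\tau(a_\rho-1)}$.
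\end{proof}

\section{Fourier Coefficient Estimators}
\label{sec:coefficients}
\subsection{Statistical Assumptions}
The first two assumptions are those of \cite{Kennerland}.
\begin{assumption}
\label{as:sample}
The data $q_1,\ldots,q_m$ are independent copies of $p_t$, and $\tau$ is known.
\end{assumption}
\begin{assumption}
\label{as:density}
The law of $x_1$ has a square integrable density $f_X$ with respect to the Haar probability measure of $G$.
\end{assumption}
Being $K$-bi-invariant, $f_X$ may be regarded as an element of $L^2_K(M)$, and then $a_\rho=\langle f_X,\phi_\rho\rangle$. The third assumption in \cite{Kennerland} is inverse invariance, $f_X(x)=f_X(x^{-1})$. The function $x\mapsto f_X(x^{-1})$ has coefficients $\overline{a_\rho}$, so inverse invariance holds exactly when every $a_\rho$ is real. We ask for less.
\begin{assumption}
\label{as:phase}
The largest phase $\theta:=\sup_{\rho\in\GK}\tau|\Im a_\rho|$ satisfies $\theta<\pi/2$.
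\end{assumption}
This holds with $\theta=0$ for inverse invariant steps and any $\tau$, and it holds for arbitrary steps if $\tau<\pi/2$. By Proposition \ref{prop:mean}, it implies that for every $\rho$
\begin{equation}
\label{eq:inversion}
a_\rho=1+\tau^{-1}\Log b_\rho
\qquad\text{and}\qquad
\Re b_\rho\ge\beta:=e^{-2\tau}\cos\theta>0 .
\end{equation}

\subsection{Estimation With and Without Inverse Invariance}
Fix $\delta>0$. Given $\rho$, let $W_k=\overline{\phi_\rho(q_k)}$, which we call the complex version. For inverse invariant steps we also allow the real version $W_k=\Re\phi_\rho(q_k)$. In either version the $W_k$ are i.i.d., with $|W_k|\le1$ and $\ME W_k=b_\rho$. Define
\begin{equation}
\label{eq:estimator}
\nu_m(\rho)=\frac1m\sum_{k=1}^mW_k,
\qquad
c_m(\rho)=
\begin{cases}
1+\tau^{-1}\Log\nu_m(\rho)&\text{if }\Re\nu_m(\rho)>0\text{ and }|\nu_m(\rho)|\ge\delta/m,\\
0&\text{otherwise.}
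\end{cases}
\end{equation}
In the second case we say that $c_m(\rho)$ is truncated. The real version is the estimator of \cite[Proposition 3]{Kennerland}. The complex version is the conjugate of the estimator printed in \cite[Proposition 5]{Kennerland}, a point to which we return in Section \ref{subsec:phase}.

\begin{proposition}
\label{prop:coefficient}
Under Assumptions \ref{as:sample}--\ref{as:phase}, for all $m\ge1$ and $\rho\in\GK$,
$$
\ME|c_m(\rho)-a_\rho|^2\le\frac{C_0}{m},
$$
where $C_0=(B/\tau+AB^2)^2$, with $A=2+(2+\delta^{-1/2})/\tau$ and $B=2(3+\delta)/\beta$.
\end{proposition}
\begin{proof}
We omit $\rho$ from the notation. The claim will follow from the pointwise inequality
\begin{equation}
\label{eq:pointwise}
|c_m-a|\le\frac R\tau+A\sqrt m\,R^2,
\qquad\text{where}\qquad
R:=\frac2\beta\Big(|\nu_m-b|+\frac\delta m\Big).
\end{equation}
If $R\le1$, then by \eqref{eq:inversion} the segment from $b$ to $\nu_m$ lies in the half plane $\Re z\ge\beta/2+\delta/m$. So $c_m$ is not truncated, the derivative of $\Log$ has modulus at most $2/\beta$ on the segment, and $|c_m-a|\le R/\tau$. If $R>1$, it is enough that $|c_m-a|\le A\sqrt m$. This always holds, since $|a|\le1$ and either $c_m=0$ or $|\Log\nu_m|\le\pi/2+\log(m/\delta)\le2+\sqrt{m/\delta}$.

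Now put $\xi_k=W_k-b$. In the expansion $\ME|\sum_k\xi_k|^4=\sum_{i,j,k,l}\ME[\xi_i\overline{\xi_j}\xi_k\overline{\xi_l}]$, a term vanishes if some index occurs only once. At most $3m^2$ terms remain, each of modulus at most $16$. Hence $\|\nu_m-b\|_4\le48^{1/4}/\sqrt m\le3/\sqrt m$, and so
\begin{equation}
\label{eq:moment}
\|R\|_2\le\|R\|_4\le B/\sqrt m .
\end{equation}
Taking norms in \eqref{eq:pointwise} gives $\|c_m-a\|_2\le\|R\|_2/\tau+A\sqrt m\,\|R\|_4^2\le(B/\tau+AB^2)/\sqrt m$.
\end{proof}

\section{Decompounding Estimators}
\label{sec:density}
For a cutoff $T_m>0$, the density estimator of \cite{Kennerland} is
$$
f_X^{(m)}=\sum_{\kappa_\rho\le T_m}d_\rho\,c_m(\rho)\,\phi_\rho .
$$
Its variance is governed by $D(T):=\sum_{\kappa_\rho\le T}d_\rho$. Lemma \ref{lem:count} below shows that $D(T)\le C_M(1+T^{d/2})$, with $C_M$ depending only on the Riemannian manifold $M$. In particular, the sum defining $f_X^{(m)}$ is finite.

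\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:sample} and \ref{as:density} hold, and let the steps be inverse invariant or, more generally, satisfy Assumption \ref{as:phase}. If $f_X\in H^s(M)$ with $s>0$, then for all $m\ge1$ and $T_m>0$,
$$
\ME\|f_X^{(m)}-f_X\|^2\le C_0C_M\frac{1+T_m^{d/2}}{m}+T_m^{-s}\|f_X\|_{H^s(M)}^2 .
$$
In particular, if $T_m\sim m^{2/(2s+d)}$, then $\ME\|f_X^{(m)}-f_X\|^2\lesssim m^{-2s/(2s+d)}$.
\end{theorem}
\begin{proof}
By Parseval's identity and Proposition \ref{prop:coefficient},
\begin{align}
\label{eq:risk}
\ME\|f_X^{(m)}-f_X\|^2
&=\sum_{\kappa_\rho\le T_m}d_\rho\,\ME|c_m(\rho)-a_\rho|^2+\sum_{\kappa_\rho>T_m}d_\rho|a_\rho|^2\\
&\le\frac{C_0D(T_m)}{m}+T_m^{-s}\sum_{\rho\in\GK}d_\rho\kappa_\rho^s|a_\rho|^2 .\nonumber
\end{align}
Lemma \ref{lem:count} gives the first claim. If $T_m\sim m^{2/(2s+d)}$, then $T_m^{d/2}/m$ and $T_m^{-s}$ are both of order $m^{-2s/(2s+d)}$, and $1/m\le m^{-2s/(2s+d)}$.
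\end{proof}
For inverse invariant steps $C_0$ depends only on $\tau$ and $\delta$. The rate is therefore uniform over such densities in any ball of $H^s(M)$.

\subsection{Proof of the Counting Lemma}
\begin{lemma}
\label{lem:count}
For every $T>0$,
$$
D(T)\le\frac{4}{\lambda_M(U_{1/\sqrt T})}\le C_M(1+T^{d/2}).
$$
\end{lemma}
\begin{proof}
Write $U=U_{1/\sqrt T}$, and let $\kappa_\rho\le T$ and $|X|\le1/\sqrt T$. The operators $\rho_*(X_i)$ in (F2) are skew-Hermitian, so $\sum_i\|\rho_*(X_i)v_\rho\|^2=\kappa_\rho$. Choosing $X_1$ parallel to $X$ gives $\|\rho_*(X)v_\rho\|^2\le\kappa_\rho|X|^2\le1$. Thus the curve $u\mapsto\rho(\exp uX)v_\rho$ has speed at most $1$, and
$$
\Re\phi_\rho(\exp(X)K)=1-\tfrac12\|\rho(\exp X)v_\rho-v_\rho\|^2\ge\tfrac12 .
$$
By (F3), this shows that $\Re\phi_\rho\ge1/2$ on $U$. Parseval's identity for $\chi_U$ now gives
$$
\lambda_M(U)=\|\chi_U\|^2\ge\sum_{\kappa_\rho\le T}d_\rho|\langle\chi_U,\phi_\rho\rangle|^2\ge\tfrac14\lambda_M(U)^2D(T).
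$$
This is the first inequality, and the second is the volume bound in (F3).
\end{proof}
The proof of Theorem \ref{thm:main} is complete.

\section{Sharpness of the Theorem}
\label{sec:sharp}
\subsection{Lower Bound for the Same Estimator}
The proof in \cite{Kennerland} establishes the order $m^{-2s/(2s+d)}$ as an upper bound. The variable $R$ shows that it is also the exact order, for each fixed density. For this supplement only, we quote Weyl's law in the form $D(T)\sim T^{d/2}$ for $T\ge1$. It applies because $D(T)$ is the number of eigenvalues of $-\Delta$ in $[0,T]$, counted with multiplicity.

\begin{proposition}
In the setting of Theorem \ref{thm:main}, if $T_m\sim m^{2/(2s+d)}$, then $\ME\|f_X^{(m)}-f_X\|^2\gtrsim m^{-2s/(2s+d)}$ for all large $m$.
\end{proposition}
\begin{proof}
If $R\le1$, then $\nu_m=e^{\tau(c_m-1)}$ and $b=e^{\tau(a-1)}$. Both exponents lie in the half plane $\Re z\le0$, where the exponential is $1$-Lipschitz, so $|\nu_m-b|\le\tau|c_m-a|$. Since $|\nu_m-b|\le2$ in any case, we always have $|\nu_m-b|^2\le\tau^2|c_m-a|^2+4R^4$. With probability $e^{-\tau}$ no step is taken, and then $W_1=1$. Together with \eqref{eq:moment}, this gives
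$$
\tau^2\,\ME|c_m-a|^2\ge\frac{\ME|W_1-b|^2}{m}-\frac{4B^4}{m^2}\ge\frac{e^{-\tau}|1-b|^2}{m}-\frac{4B^4}{m^2}.
$$
By Parseval's identity, all but finitely many $\rho$ satisfy $|a_\rho|\le1/2$, and hence $|1-b_\rho|\ge1-e^{-\tau/2}$. Summing over these $\rho$ in \eqref{eq:risk} bounds the error from below, for large $m$, by a positive multiple of $(D(T_m)-O(1))/m\sim m^{-2s/(2s+d)}$.
\end{proof}

\subsection{Effect of Large Phases}
\label{subsec:phase}
Under Assumptions \ref{as:sample} and \ref{as:density} alone, consistent estimation can be impossible by any method. Take $M=G=\mathbb R/2\pi\mathbb Z$, whose spherical functions are $e^{inx}$, and let $\tau\ge4\pi$. The smooth densities
$$
1\qquad\text{and}\qquad1+\frac{4\pi}{\tau}\sin x
$$
have the same coefficients, except at $n=\pm1$, where they differ by $\mp2\pi i/\tau$. By Proposition \ref{prop:mean} they give the same law of $p_t$. This is an instance of the classical non-uniqueness of L\'evy measures on compact abelian groups, see \cite[Chapter IV]{Parthasarathy}.

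For the estimators at hand we can say exactly what is needed. Recall that the coefficient estimator printed in \cite[Proposition 5]{Kennerland} is $\overline{c_m(\rho)}$, with $c_m$ the complex version of \eqref{eq:estimator}.

\begin{proposition}
\label{prop:necessary}
Let Assumptions \ref{as:sample} and \ref{as:density} hold, and let $c_m$ be the complex version of \eqref{eq:estimator}.
\begin{enumerate}
\item[(i)] If $c_m(\rho)\to a_\rho$ in probability for every $\rho$, then Assumption \ref{as:phase} holds.
\item[(ii)] If $\overline{c_m(\rho)}\to a_\rho$ in probability for every $\rho$, then the steps are inverse invariant.
\end{enumerate}
\end{proposition}
\begin{proof}
If every $a_\rho$ is real, there is nothing to prove. Otherwise consider any non-real $a=a_\rho$. Since $\tau|\Im c_m|<\pi/2$ always, either hypothesis gives $0<\tau|\Im a|\le\pi/2$. Since $a\ne0$, either hypothesis also forces the probability of truncation to tend to $0$.

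For (i), suppose that $\tau|\Im a|=\pi/2$. Then the variables $\Re W_k$ have mean $\Re b=0$, and they have positive variance because $\MP(W_k=1)>0$. The central limit theorem gives $\MP(\Re\nu_m\le0)\to1/2$, a contradiction. Thus $\tau|\Im a_\rho|<\pi/2$ for every $\rho$. The supremum $\theta$ is attained because $\sum_\rho|a_\rho|^2<\infty$, so $\theta<\pi/2$.

For (ii), we have $\overline{\nu_m}=e^{\tau(\overline{c_m}-1)}$ whenever $c_m$ is not truncated. Passing to the limit in probability gives $\overline b=b$. Hence $\sin(\tau\Im a)=0$, which contradicts $0<\tau|\Im a|\le\pi/2$.
\end{proof}
Convergence of a density estimator in mean squared error implies convergence of each coefficient. By (i), Assumption \ref{as:phase} is therefore necessary for the rate in Theorem \ref{thm:main}. By (ii), the unconjugated estimator can converge only if all $a_\rho$ are real. In that case $|\overline{c_m(\rho)}-a_\rho|=|c_m(\rho)-a_\rho|$, so Theorem \ref{thm:main} applies to it unchanged. The real version has real coefficients, so it too can converge only for inverse invariant steps. Thus every case in which the conclusion of \cite[Theorem 1]{Kennerland} is true has been covered.

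\section{Conclusion}
\label{sec:conclusion}
The rate $m^{-2s/(2s+d)}$ for Kennerland's estimator follows from the Poisson generating function, the pointwise inequality \eqref{eq:pointwise}, one fourth moment, and two uses of Parseval's identity. The resulting bound holds for every sample size and every cutoff. It applies to all inverse invariant densities in $H^s(M)$ and, with the conjugation in \eqref{eq:estimator}, to precisely those other densities in $H^s(M)$ whose phases stay below $\pi/2$. The minimax lower bounds in \cite{Kennerland} are separate results and have not been addressed here.

\end{document}
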